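# Tight Bounds on the Number of Support Vectors for Gaussian One-Class Support Vector Machines With Privileged Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-class Support Vector Machine (OC-SVM) trained on $l$ examples has at least $\nu l$ support vectors (Schölkopf et al. [1]). Lange et al. [2], who developed Sequential Minimal Optimization (SMO) for its extension with privileged information (OC-SVM+), observed that the extension loses this bound. We determine what replaces it. Let both kernels be Gaussian with fixed bandwidths. Let the examples be i.i.d., with a density bounded above and below on a fixed box in $\mathbb R^{d+d^*}$, where $d^*$ is the number of privileged features. For $\nu$ bounded away from zero and privileged regularization $\gamma=O(l)$, the number of support vectors is, with probability tending to one, of exact order
$$\min\left\{l,\ \left(\frac{\log(l+1/\gamma)}{\log\log(l+1/\gamma)}\right)^{d^*}\right\}.$$
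The same holds for the output of SMO at a sufficiently small inverse-polynomial tolerance. We also give an example in which the privileged features are slightly perturbed copies of the original ones. There, OC-SVM+ reproduces OC-SVM to any prescribed inverse-polynomial accuracy with $\Theta((\log l/\log\log l)^d)$ support vectors, which is the smallest possible order.

## I. Introduction

### A. Privileged information

In Learning Using Privileged Information (Vapnik and Vashist [3]), a teacher attaches to each training pattern $x_k$ a second description $x_k^*$, which is absent at prediction time. Burnaev and Smolyakov [4] applied this idea to anomaly detection. Their model, OC-SVM+, replaces the slack variables of OC-SVM by a function of $x^*$, and a parameter $\gamma$ penalizes the norm of this function. Lange et al. [2] gave an SMO algorithm for the model and proved that it terminates.

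### B. Support Vector Machines

The number $N$ of support vectors determines the size of a kernel model and the cost of each prediction. In OC-SVM it is controlled by the $\nu$-property: there are at most $\nu l$ anomalies and at least $\nu l$ support vectors.

Proposition 1 of [2] carries the first half of this property over to OC-SVM+. Its authors point out that the second half fails, and they give no substitute. One might hope to improve their proposition by a weaker bound, such as $c\nu l$ or a power of $l$. For Gaussian kernels and polynomial $1/\gamma$, we show that the correct bound is only polylogarithmic.

### C. Paper contribution and structure

Throughout, the kernels are Gaussian, the dimensions and bandwidths are fixed, and the data lie in fixed boxes. Put $\psi(t)=\log t/\log\log t$. The following results hold with probability tending to one.

- For a joint density bounded above and below, $\nu\ge\nu_0>0$ and $\gamma=O(l)$, we have $N=\Theta(\min\{l,\psi(l+1/\gamma)^{d^*}\})$ (Theorem 2). The order depends neither on $\nu$ nor on $d$. When $1/\gamma$ is superpolynomial and this order is $o(l)$, the bounds for exact solutions agree up to the factor $2^{d^*}+o(1)$.
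- For arbitrary privileged features, $N=O(\psi(l)^{\max\{d,d^*\}})$ if $1/\gamma$ is polynomial and the original features are independent with polynomially bounded densities (Theorem 1). The term $\psi(l)^d$ is needed at this level of generality (Proposition 3).
- For a bounded density and fixed $\nu$, a teacher that copies $x_k$ with small noise makes OC-SVM+ an order-optimal compression of OC-SVM, for a suitable $\gamma$ (Theorem 3).

Section II reviews related work, and Section III recalls the models. Section IV states the bounds, and Section V gives the examples. Sections VI and VII contain the discussion and conclusion. The remaining proofs are in the Appendix.

## II. Related work

### A. Support vectors

Besides the $\nu$-property [1], linear lower bounds on $N$ were proved by Steinwart [5] for SVM classification with noisy labels. Sparser predictors can be obtained by a separate approximation stage, as in Burges [6] and Cotter et al. [7]. Our results concern the minimizer of the convex training problem itself. We know of no earlier growth rate for the number of support vectors of OC-SVM+.

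### B. Gaussian mixtures and cubature

The closest phenomenon is the self-regularization of nonparametric maximum likelihood for Gaussian mixtures. Polyanskiy and Wu [8] discovered it in one dimension by counting zeros. Han et al. [9] treat all dimensions, and Jiang [10] treats a randomly reweighted likelihood. In those problems the atoms move freely. Here they are training examples, and they are coupled to a second kernel whose weight may be arbitrarily large.

Ma et al. [11] showed that $\psi(1/\varepsilon)$ is the worst-case order of the number of components needed to approximate a univariate Gaussian mixture with bounded means. Our lower bound is a multivariate analogue for reweighted samples. It uses the classical device of squaring a polynomial that vanishes at the nodes (Stroud [12]).

The auxiliary tools are also known. They are sublevel set estimates (Carbery et al. [13]), a Remez inequality (Brudnyi and Ganzburg [14]), bases of maximal volume (Awerbuch and Kleinberg [15]), and the union bound of sample compression (Littlestone and Warmuth [16]). We prove the versions that we use.

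## III. One-class SVM models

### A. One-class SVM formulation

After rescaling the features, we may take $K(x,y)=\phi(x)\cdot\phi(y)=e^{-|x-y|^2/2}$ on $\mathbb R^d$. The same formula defines $K^*$ and $\phi^*$ on $\mathbb R^{d^*}$. Let $0<\nu<1$, and let $\mathcal Q$ be the set of probability vectors $q\in\mathbb R^l$ with all $q_k\le1/(\nu l)$.

OC-SVM chooses $q^0\in\mathcal Q$ so that $w_0=\sum_kq_k^0\phi(x_k)$ has the least norm. Consequently,
$$w_0\cdot\sum_kq_k\phi(x_k)\ge\|w_0\|^2\qquad(q\in\mathcal Q).\tag{1}$$
Its decision function is $h_0-\rho_0$, where $h_0=w_0\cdot\phi$. We have $h_0(x_k)\le\rho_0$ if $q_k^0>0$, and $h_0(x_k)\ge\rho_0$ if $q_k^0<1/(\nu l)$.

### B. One-class SVM with privileged information

The dual variables of OC-SVM+ satisfy $\alpha_k\ge0$, $0\le\delta_k\le1$ and $\sum\alpha_k=\sum\delta_k=\nu l$. Put
$$p=\frac{\alpha}{\nu l},\qquad q=\frac{\delta}{\nu l},\qquad\lambda=\frac{\nu l}{\gamma}.$$
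Divided by $\nu l$, the dual objective of [2], [4] becomes
$$F(p,q)=\|w\|^2+\lambda\|v\|^2,\qquad w=\sum_kp_k\phi(x_k),\quad v=\sum_k(p_k-q_k)\phi^*(x_k^*).\tag{2}$$
It is minimized over probability vectors $p$ and over $q\in\mathcal Q$. The number of support vectors is $N=\#\{k:\alpha_k>0\}$.

Write $h=w\cdot\phi$ and $h^*=\lambda v\cdot\phi^*$. A subscript $k$ denotes evaluation at the $k$-th example. As in [2], a feasible point is a *$\tau$-approximate solution* if
$$h_i+h_i^*\le\min_k(h_k+h_k^*)+\tau\quad\text{whenever }\alpha_i>0,\tag{3}$$
$$h_i^*\le h_j^*+\tau\quad\text{whenever }\delta_i<1,\ \delta_j>0.\tag{4}$$
For each $\tau>0$, SMO returns such a point [2, Theorem 1].

Exact solutions correspond to $\tau=0$. For them, the decision function $f=h-\rho$ and the correcting function $f^*=h^*+b^*$ satisfy
$$\begin{gathered}f_k+f_k^*\ge0,\ \text{with equality if }\alpha_k>0;\\ f_k^*\le0\ \text{if }\delta_k<1;\qquad f_k^*\ge0\ \text{if }\delta_k>0.\end{gathered}\tag{5}$$
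An example with $f_k<0$ is an *anomaly*. By (5) it has $\delta_k=1$, so there are at most $\nu l$ anomalies.

**Lemma 1.** *Every $\tau$-approximate solution satisfies:*

(a) $\sum_kp_kh_k^*\ge\sum_kq_kh_k^*\ge\frac1l\sum_kh_k^*-\tau$;

(b) $\|v\|^2\le2/\lambda$, *provided that* $\tau\le1/4$.

*Proof.* We have $\sum(p_k-q_k)h_k^*=\lambda\|v\|^2\ge0$. Let $\bar q=(1/l,\dots,1/l)$. If $\bar q_k>q_k$, then $\delta_k<1$. If $\bar q_k<q_k$, then $\delta_k>0$. The positive and negative parts of $\bar q-q$ have the same mass, which is at most one. Hence (4) gives $\sum(\bar q_k-q_k)h_k^*\le\tau$, and (a) follows. By convexity and (3),
$$1\ge F(\bar q,\bar q)\ge F(p,q)+2\sum(\bar q_k-p_k)(h_k+h_k^*)-2\sum(\bar q_k-q_k)h_k^*\ge F(p,q)-4\tau.$$
This gives (b). ∎

## IV. Number of support vectors in OC-SVM+

### A. Assumptions

A *box* is a product of compact intervals of positive length. The examples $z_k=(x_k,x_k^*)$ lie in $X\times X^*$, where $X$ and $X^*$ are fixed boxes within distance $R$ of the origin. Let $U$ and $U^*$ be the uniform probability measures on them. We use two assumptions.

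**(A1)** The $z_k$ are independent, and the law of $z_k$ is at most $M(U\times\mu_k)$ for some probability measure $\mu_k$ on $X^*$. The number $M\ge1$ may depend on $l$.

**(A2)** The $z_k$ are i.i.d., with a density between $1/M$ and $M$ with respect to $U\times U^*$. The number $M$ is fixed.

Assumption (A1) follows from (A2). It also covers arbitrary deterministic privileged features. Constants denoted by $c$ and $C$, and those in asymptotic notation, depend only on the boxes and on parameters declared fixed.

Let $D_d(n)=\binom{n+d}{d}$ be the dimension of the space of polynomials of degree at most $n$ in $d$ variables. Let $n(t)$ be the least integer $n\ge1$ such that $t(2R^2)^{n+1}\le(n+1)!$. By Stirling's formula, $n(t)\sim\psi(t)$ as $t\to\infty$.

A *mixture* is a finite convex combination of functions $K(\cdot,y)$ with $y\in X$. In particular, $h$ is a mixture for every value of $\gamma$.

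### B. Auxiliary estimates

**Lemma 2.** *The map $\phi$ is $1$-Lipschitz. For any feature vector $w$, the Taylor polynomial of degree $n$ of $w\cdot\phi$ at $y$ has error at most*
$$\|w\|\left((2|x-y|^2)^{n+1}/(n+1)!\right)^{1/2}$$
*at $x$. The same holds for $\phi^*$.*

Let $\varepsilon>0$ and $\tau\le1/4$, and take $y=0$. Since $\|w\|\le1$ and $\|\lambda v\|^2\le2\lambda$, we obtain:
$$\begin{gathered}\text{every mixture is within }\varepsilon/2\text{ on }X\text{ of a polynomial of degree at most }n(4/\varepsilon^2),\\ h^*\text{ is within }\varepsilon/2\text{ on }X^*\text{ of a polynomial of degree at most }n(8\lambda/\varepsilon^2).\end{gathered}\tag{6}$$

**Lemma 3.** *There are constants $m$ and $C$ such that $U\{x:|h(x)-\rho|\le\varepsilon\}\le C\varepsilon^{1/m}$ for all mixtures $h$, all real $\rho$ and all $\varepsilon>0$.*

For a polynomial $Q$, let $\|Q\|_1$ be the sum of the absolute values of its coefficients.

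**Lemma 4.** *For each $s\in(0,1)$ there is $A\ge1$ such that $\|Q\|_1\le A^n\max_E|Q|$ whenever $n\ge1$, $\deg Q\le n$, and $E\subset X^*$ is compact with $U^*(E)\ge s$.*

The next lemma is used for both the upper and the lower bound.

**Lemma 5.** *Let $z_1,\dots,z_l$ be independent random points, $Z$ a compact set, and $\varepsilon>0$. Let $\mathcal L$ be a space of continuous functions on $Z$ of dimension at most $V$, where $V\ge1$. Let $\mathcal G$ be a family of continuous functions on $Z$, each uniformly within $\varepsilon$ of a member of $\mathcal L$. Suppose that*
$$\Pr\{z_k\in Z,\ |g(z_k)|\le3V\varepsilon\}\le\pi\qquad\text{for all }g\in\mathcal G\text{ and all }k.$$
*Let $j\ge1$ be an integer. Then, outside an event of probability at most $\min\{l^{V+j},3^l\}\pi^j$,*
$$\#\{k:z_k\in Z,\ |g(z_k)|<\varepsilon\}<V+j\qquad\text{for all }g\in\mathcal G.$$

### C. Upper bound

In OC-SVM the support vectors fill one side of a level set. In OC-SVM+, condition (3) places all of them near a single level set of $h+h^*$. Few random points can lie there.

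**Proposition 1.** *For each $\theta\in(0,1]$ there is $a\ge2$, depending only on $\theta$ and $X$, with the following property. Assume (A1) and $l\ge2$, and put $\varepsilon=(Ml)^{-a}$. Let $X'\subset X$ be compact and nonrandom. Suppose that one $V_0$-dimensional space of continuous functions on $X'$ approximates every mixture within $\varepsilon/2$. Then, with probability at least $1-1/l$,*
$$\#\{k:x_k\in X',\ |h(x_k)+u(x_k^*)|<\varepsilon\}\le(1+\theta)\bigl(V_0+D_{d^*}(n)\bigr)$$
*for all $n\ge0$, all mixtures $h$, and all continuous $u$ that are within $\varepsilon/2$ on $X^*$ of a polynomial of degree at most $n$.*

**Theorem 1.** *Assume (A1) and $l\ge2$. Fix $\theta\in(0,1]$ and take $\varepsilon$ from Proposition 1. With probability at least $1-1/l$, simultaneously for all $\nu\in(0,1)$, $\gamma>0$ and $0\le\tau<\varepsilon$, every $\tau$-approximate solution satisfies*
$$N\le(1+\theta)\left[D_d\bigl(n(4/\varepsilon^2)\bigr)+D_{d^*}\bigl(n(8\lambda/\varepsilon^2)\bigr)\right].$$
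*In particular, $N=O\bigl(\psi(Ml)^d+\psi(Ml(1+\lambda))^{d^*}\bigr)$ as $l\to\infty$.*

*Proof.* Apply Proposition 1 with $X'=X$ and $u=h^*-\min_k(h_k+h_k^*)$, using (6). By (3), every support vector is counted. ∎

### D. Lower bound

When $\|v\|$ is small, the support vectors are the nodes of an accurate cubature rule for the weighted sample $(q_k,x_k^*)$. Such a rule needs many nodes.

**Proposition 2.** *Fix $\nu_0\in(0,1)$ and $M\ge1$. Let $x_1^*,\dots,x_l^*$ be independent, with laws at most $MU^*$. With probability at least $1-l2^{-l}$, the following holds. If $q$ is a probability vector with all $q_k\le1/(\nu_0l)$, and*
$$\Bigl\|\sum_{i=1}^Nc_i\phi^*(y_i)-\sum_{k=1}^lq_k\phi^*(x_k^*)\Bigr\|^2\le\frac1t$$
*for some real $c_i$ and some $y_i\in\mathbb R^{d^*}$, then*
$$N\ge(1-o(1))\min\left\{\frac{\nu_0l}{4},\ \frac{(\psi(t)/2)^{d^*}}{d^*!}\right\}.\tag{7}$$
*The term $o(1)$ is deterministic and tends to zero as $\min\{l,t\}\to\infty$.*

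By Lemma 1(b), the bound (7) with $t=\lambda/2$ applies to OC-SVM+ for all $\nu\ge\nu_0$ and $\tau\le1/4$, whatever the original features are.

### E. Matching bounds

Two gaps remain between Theorem 1 and Proposition 2. The upper bound involves $d$, and the choice $t=\lambda/2$ gives nothing when $\lambda$ is bounded. The following lemma closes both gaps under (A2).

**Lemma 6.** *Assume (A2). There are $\kappa\in(0,1)$ and a nonrandom finite set $T\subset X$ such that the following holds with probability tending to one. Take any $\nu$, $\gamma$, $\tau\le1/l$, and any $\tau$-approximate solution whose $h^*$ is within $1/l$ on $X^*$ of a polynomial of degree at most $l^\kappa$. Then:*

(a) $\max_{X^*}h^*-\min_{X^*}h^*\le l^{-\kappa}$;

(b) *every support vector $x_k$ is within distance $l^{-\kappa}$ of $T$.*

**Theorem 2.** *Assume (A2), and fix $\nu_0\in(0,1)$ and $\gamma_0>0$.*

(a) *There are $a_0,c,C>0$ such that, with probability tending to one, simultaneously for all $\nu\in[\nu_0,1)$, $0<\gamma\le\gamma_0l$ and $0\le\tau\le l^{-a_0}$, every $\tau$-approximate solution satisfies*
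$$c\min\{l,\psi(l+1/\gamma)^{d^*}\}\le N\le C\min\{l,\psi(l+1/\gamma)^{d^*}\}.$$

(b) *Let $\gamma=\gamma(l)$ satisfy $\log(1/\gamma)/\log l\to\infty$ and $\psi(1/\gamma)^{d^*}=o(l)$. For each $\theta>0$, with probability tending to one, every exact solution with $\nu\in[\nu_0,1)$ satisfies*
$$2^{-d^*}-\theta\le\frac{d^*!\,N}{\psi(1/\gamma)^{d^*}}\le1+\theta.$$

The experiments in [2] use the scalings $\gamma=\gamma_0l$ and $\gamma=10^{\pm3}/(\nu l)$. Under (A2), both give $N=\Theta(\psi(l)^{d^*})$. A positive fraction of the examples are support vectors only when $\log(1/\gamma)=\Omega(l^{1/d^*}\log l)$.

With $n=\psi(1/\gamma)$, the two bounds in (b) are asymptotically $D_{d^*}(n/2)$ and $D_{d^*}(n)$. These are the classical lower and upper bounds on the number of nodes of a cubature rule of degree $n$ (Stroud [12], Tchakaloff [17]).

## V. Examples

### A. A teacher that copies the data

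A model could be sparse merely because it encloses almost all the data. The first example shows that OC-SVM+ can be sparse while performing the same task as OC-SVM.

**Theorem 3.** *Let $x_1,\dots,x_l$ be i.i.d. with a fixed bounded density on $X$. Fix $\nu\in(0,1)$ and $B>0$. For a sufficiently large constant $b$, put*
$$\eta=l^{-b},\qquad x_k^*=x_k+\eta\xi_k,\qquad\gamma=\nu l\eta^2,$$
*where the $\xi_k$ are uniform on $[-1,1]^d$ and independent of each other and of the data. With probability tending to one, every exact solution of OC-SVM+ has the following properties.*

(a) $\|w-w_0\|\le l^{-B}$.

(b) *It has $\nu l-O(\psi(l)^d)$ anomalies, and it disagrees with OC-SVM on $O(\psi(l)^d)$ training examples.*

(c) $N=\Theta(\psi(l)^d)$. *Moreover, every expansion $\sum c_i\phi(y_i)$ within distance $l^{-B}$ of $w_0$ has $\Omega(\psi(l)^d)$ terms.*

Thus the half of the $\nu$-property retained in [2] is attained up to a polylogarithmic additive term. On the same data, the number of support vectors falls from at least $\nu l$ to the smallest order possible at this accuracy.

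### B. A teacher that reveals the scores

Without the lower bound on the density, one privileged feature can force the exponent $d$.

**Proposition 3.** *Fix $d\ge1$ and $\nu\in(0,1)$, and let $d^*=1$ and $\gamma=1$. For all large $l$, there are data in fixed boxes that satisfy (A1) with $M=l^d$, such that every exact solution has $N=\Omega(\psi(l)^d)$.*

### C. Data without noise

Some randomness is necessary for the upper bounds. Let $x_k=x_k^*$ be the vertices of a regular $l$-gon in the plane. The Gram matrix is positive definite, so $F$ is strictly convex. By symmetry, the unique solution is $\alpha_k=\delta_k=\nu$. Hence $N=l$ for every $\gamma$.

## VI. Discussion and future work

Our results are asymptotic in $l$. The constants, including the exponent $a_0$ in the tolerance, depend on the dimensions and on the size of the boxes relative to the bandwidths. We have not optimized them, and we claim no sparsity at a fixed tolerance such as $\tau=10^{-3}$.

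It remains open to close the factor $2^{d^*}$ in Theorem 2(b), and to find the corresponding law for kernels of finite smoothness. The proof does not extend directly to the supervised SVM+, because Lemma 3 needs nonnegative coefficients in the decision function.

## VII. Conclusion

For Gaussian kernels, densities bounded above and below on a box, $\nu\ge\nu_0$ and $\gamma=O(l)$, we have found the exact order of the number of support vectors of OC-SVM+. When $1/\gamma$ is polynomial in $l$, the missing half of the $\nu$-property can be restored to order $(\log l/\log\log l)^{d^*}$ and no further.

## Appendix. Proofs

We use the following fact twice. A compact set $E\subset\mathbb R$ of measure $\sigma>0$ contains points $t_0<\dots<t_m$ with $t_j-t_i\ge(j-i)\sigma/m$ for $i<j$. Indeed, let $t_i$ be the first point of $E$ with measure $i\sigma/m$ of $E$ to its left. For these points,
$$\sum_{i=0}^m\prod_{j\ne i}|t_i-t_j|^{-1}\le\left(\frac m\sigma\right)^m\sum_{i=0}^m\frac1{i!(m-i)!}=\frac{(2m/\sigma)^m}{m!}.\tag{8}$$

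**Proof of Lemma 2.** Along a line traversed at unit speed, the $j$-th derivative of $\phi$ has squared norm
$$\partial_t^j\partial_{t'}^j\,e^{-(t-t')^2/2}\big|_{t=t'}=(2j-1)!!\le2^jj!.$$
For $j=1$ the squared norm equals one, which gives the Lipschitz bound. Taylor's formula on the segment from $y$ to $x$, with $j=n+1$, gives the error bound. ∎

**Proof of Lemma 3.** Every mixture takes values in $[c_0,1]$ on $X$, where $c_0=e^{-2R^2}$. By increasing $C$, we may assume $\varepsilon\le c_0/2$. The set in question is then empty unless $\rho\ge c_0/2$.

Fix all coordinates of $x$ except the first one, $t$. Then
$$H(t):=e^{t^2/2}h(x)=\sum_kc_ke^{ty_k},\qquad c_k\ge0,\quad|y_k|\le R.$$
Therefore $|H^{(m)}|\le R^mH\le R^me^{t^2/2}$.

For even $m$, the $m$-th derivative of $e^{t^2/2}$ is $e^{t^2/2}$ times an even polynomial with nonnegative coefficients and constant term $(m-1)!!$. Choose an even $m$ with $c_0(m-1)!!/2\ge R^m+1$. The function $G(t)=\rho e^{t^2/2}-H(t)$ then satisfies $G^{(m)}\ge1$.

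Let $E$ be the section of $\{x\in X:|h(x)-\rho|\le\varepsilon\}$ along $t$, and suppose its measure $\sigma$ is positive. On $E$ we have $|G|\le e^{R^2/2}\varepsilon$. The divided difference of $G$ at $t_0,\dots,t_m$ is at least $1/m!$. By (8), it is at most $e^{R^2/2}\varepsilon(2m/\sigma)^m/m!$. Hence $\sigma\le2m(e^{R^2/2}\varepsilon)^{1/m}$. Integration over the other coordinates completes the proof. ∎

**Proof of Lemma 4.** In one variable, let $\sigma$ be the measure of $E$, and interpolate $Q$ at the points in (8) with $m=n$. Since $\|\prod_{j\ne i}(t-t_j)\|_1\le(1+R)^n$ and $n!\ge(n/e)^n$, Lagrange's formula gives
$$\|Q\|_1\le\bigl(2e(1+R)/\sigma\bigr)^n\max_E|Q|.$$

In more variables, write $Q=\sum_{j=0}^nt^jQ_j(x')$. Let $E'$ be the set of $x'$ over which the section of $E$ has relative measure at least $s/2$. This set is compact and has relative measure at least $s/2$. The one-variable case gives $|Q_j|\le A_1^n\max_E|Q|$ on $E'$. By induction on the dimension, $\|Q_j\|_1\le(A_1A_2)^n\max_E|Q|$. Sum over $j$ and use $n+1\le2^n$. ∎

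**Proof of Lemma 5.** Let $\Psi(z)$ be the vector of values at $z$ of a basis of $\mathcal L$. Suppose that some $g$ is counted at $V+j$ indices. Among the corresponding vectors $\Psi(z_k)$, choose a basis of their span with maximal volume. By Cramer's rule, each of the other vectors is a combination of this basis with coefficients in $[-1,1]$.

We can therefore split these indices into sets $S_0$ and $S_1$, of sizes $V$ and $j$, with the following properties.

1. All the corresponding points lie in $Z$.
2. Some member of $\mathcal G$ has absolute value less than $\varepsilon$ at every $z_i$ with $i\in S_0$.
3. Each $\Psi(z_k)$ with $k\in S_1$ is a combination of the $\Psi(z_i)$, $i\in S_0$, with coefficients in $[-1,1]$.

For fixed $S_0$ and $S_1$, these conditions define a measurable event, since the second is relatively open and the others are closed.

Condition on points $z_i$, $i\in S_0$, that satisfy the second property. Fix one function $g'$ witnessing it, together with its approximant $\ell\in\mathcal L$. Then $|\ell|<2\varepsilon$ on $S_0$. The third property forces $|\ell|\le2V\varepsilon$, and hence $|g'|\le3V\varepsilon$, on $S_1$. By independence, this has probability at most $\pi^j$. There are at most $\min\{l^{V+j},3^l\}$ pairs $(S_0,S_1)$. ∎

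**Proof of Proposition 1.** Fix $n$, and put $V=V_0+D_{d^*}(n)$. We may assume $V<l$. Apply Lemma 5 on $Z=X'\times X^*$ to the functions $h(x)+u(x^*)$.

For each fixed $x^*$, Lemma 3 applies with $\rho=-u(x^*)$. Thus (A1) allows us to take
$$\pi=CM(3l\varepsilon)^{1/m}.$$
Choose $a$ so that $\pi\le l^{-3-1/\theta}$ for all $l\ge2$ and $M\ge1$. With $j=\lfloor\theta V\rfloor+1$, the failure probability is at most
$$l^{V+j}\pi^j\le(l^{1+1/\theta}\pi)^j\le l^{-2}.$$
Outside this event, the count is at most $V+j-1\le(1+\theta)V$. At most $l$ values of $n$ need to be considered. ∎

**Proof of Proposition 2.** Take $A$ from Lemma 4 with $s=6^{-4/\nu_0}/M$. Consider $n\ge1$ such that $V=D_{d^*}(n)\le\nu_0l/4$, and put $\varepsilon_n=A^{-n}/(4V)$.

If $\deg Q\le n$ and $\|Q\|_1=1$, then Lemma 4 gives $U^*\{|Q|\le3V\varepsilon_n\}<s$. Apply Lemma 5 to these polynomials, with $\pi=6^{-4/\nu_0}$ and $j=\lceil\nu_0l/4\rceil$. Outside an event of probability $3^l\pi^j\le2^{-l}$, each of them satisfies
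$$\#\{k:|Q(x_k^*)|<\varepsilon_n\}<\nu_0l/2.\tag{9}$$
Take the union of these events over the at most $l$ values of $n$.

Suppose that $N<V$. Then some $Q$ with $\deg Q\le n$ and $\|Q\|_1=1$ vanishes at all the $y_i$. Write $Q^2=\sum_\beta a_\beta x^\beta$, so that $\sum|a_\beta|\le1$, and use the feature representation
$$\phi^*(x)=e^{-|x|^2/2}\bigl(x^\beta/\sqrt{\beta!}\bigr)_\beta.$$
The vector $w_Q=(\sqrt{\beta!}\,a_\beta)_\beta$ satisfies
$$w_Q\cdot\phi^*(x)=e^{-|x|^2/2}Q(x)^2,\qquad\|w_Q\|^2\le(2n)!.$$
Its inner product with $\sum c_i\phi^*(y_i)$ is zero. The indices in (9) carry $q$-mass less than $1/2$, so its inner product with $\sum q_k\phi^*(x_k^*)$ is at least $e^{-R^2/2}\varepsilon_n^2/2$. Since $V\le(d^*+1)^n$, the Cauchy–Schwarz inequality gives
$$\frac1t\ge\frac{e^{-R^2}\varepsilon_n^4}{4\,(2n)!}\ge\frac1{A_1^n(2n)!}$$
for a constant $A_1\ge1$.

Therefore $N\ge D_{d^*}(n)$ whenever $A_1^n(2n)!<t$ and $D_{d^*}(n)\le\nu_0l/4$. The largest $n$ that meets the first condition is $(1+o(1))\psi(t)/2$. Since $D_{d^*}(n)\sim n^{d^*}/d^*!$, we obtain (7). ∎

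**Proof of Lemma 6.** Divide each edge of $X\times X^*$ into $J=\lfloor l^{1/(2d+2d^*)}\rfloor$ equal parts, and put $s=1/J$. There are at most $\sqrt l$ cells, and each has expected count at least $\sqrt l/M$. By Chernoff's bound, with probability tending to one, every cell contains at least $ls^{d+d^*}/(2M)$ examples. We work on this event, with $l$ large.

Put $n=l^\kappa$, where $\kappa$ is so small that $n^{2d^*+2}s\le\sqrt s$. Let $P$ be the polynomial that approximates $h^*$, and let $\omega=\max P-\min P$. All extrema are taken over the corresponding box.

*Part (a).* Markov's inequality states that a polynomial of degree at most $n$, bounded by one on $[-1,1]$, has derivative at most $n^2$ there. Applied in each coordinate to $P-\min P$, it shows that $P$ is $Cn^2\omega$-Lipschitz. The function $h$ is $1$-Lipschitz.

Take an example from a cell that contains a minimizer of $h(x)+P(x^*)$. Comparing with it in (3), and using $1/l\le s$, we find that every support vector satisfies
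$$\bigl(h(x_k)-\min h\bigr)+\bigl(P(x_k^*)-\min P\bigr)\le\Delta:=Cs(1+n^2\omega).\tag{10}$$
Both terms on the left are nonnegative. Lemma 1(a) now gives
$$\frac1l\sum_k\bigl(P(x_k^*)-\min P\bigr)\le\Delta+\frac3l.$$

On the other hand, $P-\min P\ge\omega/2$ on a sub-box of $X^*$ with edges $c/n^2$ that contains a maximizer of $P$. Since $s=o(n^{-2})$, the cells lying over this sub-box contain at least $cn^{-2d^*}l$ examples. Hence
$$\omega\le Cn^{2d^*}s(1+n^2\omega).$$
Because $n^{2d^*+2}s\to0$, it follows that $\omega\le Cn^{2d^*}s$. Thus $\Delta\le Cs$, and the oscillation of $h^*$ is at most $C\sqrt s$.

*Part (b).* On the $i$-th edge $I_i$ of $X$, choose a probability measure $\sigma_i$ that minimizes
$$\iint e^{-(t-t')^2/2}\,d\sigma_i(t)\,d\sigma_i(t').$$
A minimizer exists by weak compactness. Denote the minimum by $E_i>0$, and put $g_i(t)=\int e^{-(t-t')^2/2}d\sigma_i(t')$.

Perturbing $\sigma_i$ toward a point mass shows that $g_i\ge E_i$ on $I_i$. Equality holds somewhere, since $\int g_i\,d\sigma_i=E_i$. The function $g_i$ is analytic and nonconstant. Hence $g_i-E_i$ has a finite nonempty set $T_i$ of zeros in $I_i$, each of finite order.

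Let $T=\prod T_i$, $\sigma=\prod\sigma_i$ and $w_\infty=\int\phi\,d\sigma$. The function $h_\infty=w_\infty\cdot\phi$ is the product of the $g_i$, and $\|w_\infty\|^2=\prod E_i=\min h_\infty$. Therefore, for some constant $r\ge1$,
$$h_\infty(x)-\min h_\infty\ge c\operatorname{dist}(x,T)^r\qquad(x\in X).\tag{11}$$

By (10), $\|w\|^2=\sum p_kh(x_k)\le\min h+Cs$. We also have
$$w\cdot w_\infty=\int h\,d\sigma\ge\min h,\qquad w\cdot w_\infty=\sum p_kh_\infty(x_k)\ge\|w_\infty\|^2.$$
Consequently,
$$\|w-w_\infty\|^2=\bigl(\|w\|^2-w\cdot w_\infty\bigr)-\bigl(w\cdot w_\infty-\|w_\infty\|^2\bigr)\le Cs.$$
Thus $|h-h_\infty|\le C\sqrt s$ everywhere. By (10) and (11), every support vector is within $Cs^{1/(2r)}$ of $T$. Decreasing $\kappa$ if necessary gives both claims. ∎

**Proof of Theorem 2.** Fix $\theta\in(0,1]$; for part (a), take $\theta=1$. Let $\varepsilon=(Ml)^{-a}$ be as in Proposition 1, and put $a_0=a+1$. Then $\tau<\varepsilon\le1/l$ for large $l$. Write
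$$t=l+1/\gamma,\qquad n=n(8\lambda/\varepsilon^2).$$
We have $\nu_0\max\{1/\gamma_0,\,l/\gamma\}\le\lambda\le lt$. Hence $t\le8\lambda/\varepsilon^2\le t^C$ for large $l$, and $n=\Theta(\psi(t))$ uniformly in $\nu$ and $\gamma$.

Let $X'$ be the set of points of $X$ within distance $l^{-\kappa}$ of $T$. For large $l$, its pieces around different points of $T$ are disjoint. On each piece, use Taylor polynomials of a fixed degree greater than $a/\kappa$. By Lemma 2, they approximate every mixture within $\varepsilon/2$ for large $l$. So Proposition 1 applies to $X'$ with $V_0=O(1)$. We work on the intersection of its event with those of Theorem 1, Proposition 2 and Lemma 6.

*Upper bound.* If $n\le l^\kappa$, then Lemma 6 applies by (6), and all support vectors lie in $X'$. Proposition 1 and (3) give
$$N\le(1+\theta)\bigl(O(1)+D_{d^*}(n)\bigr).$$
If $n>l^\kappa$, the first term in Theorem 1 is $O(\log^dl)=o(n)$. In both cases,
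$$N\le(1+\theta+o(1))\frac{n^{d^*}}{d^*!}.\tag{12}$$
Together with $N\le l$, this proves the upper bound in (a).

*Lower bound.* If $n\le l^\kappa$, then Lemma 6(a) gives
$$\lambda\|v\|^2=\sum_k(p_k-q_k)h_k^*\le l^{-\kappa}.$$
Therefore $\|v\|^2\le C\min\{l^{-\kappa},\gamma\}\le Ct^{-\kappa}$. If $n>l^\kappa$, then $1/\gamma>l$ for large $l$, and Lemma 1(b) gives $\|v\|^2\le C\gamma\le C/t$.

In either case, $\|v\|^2\le t^{-\kappa/2}$ for large $l$. Apply Proposition 2 to the $N$-term expansion $\sum p_k\phi^*(x_k^*)$. Since $\psi(t^{\kappa/2})=\Theta(\psi(t))$, part (a) follows.

*Part (b).* Here both $n$ and $\psi(\lambda/2)$ are asymptotic to $\psi(1/\gamma)$. The upper bound is (12), with an arbitrarily small $\theta$. The lower bound is (7), applied with $\|v\|^2\le2/\lambda$. ∎

**Proof of Theorem 3.** First apply Proposition 1 to the auxiliary data $(x_k,0)$, with $\theta=1$, $X'=X$ and $n=0$. By (6), we obtain $\varepsilon_0=\Theta(l^{-a})$ and $W=O(\psi(l)^d)$ such that, with probability tending to one,
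$$\#\{k:|h(x_k)-\rho|<\varepsilon_0\}\le W\quad\text{for all mixtures }h\text{ and all }\rho.\tag{13}$$
Neither quantity depends on $b$. Put $\Delta=(1+2\sqrt d)\eta$, and choose $b$ so that, for large $l$,
$$\sqrt{2\Delta}<\min\{l^{-B},\varepsilon_0\},\qquad l\Delta\le\varepsilon_0.$$

*Part (a).* We have $F(p,q)\le F(q^0,q^0)=\|w_0\|^2\le1$ and $\lambda=\eta^{-2}$. Hence $\|w\|\le\|w_0\|$ and $\|v\|\le\eta$. Let $w_q=\sum q_k\phi(x_k)$. Since $\phi^*=\phi$ is $1$-Lipschitz,
$$\|w-w_q\|\le\|v\|+2\eta\sqrt d\le\Delta.$$
By (1),
$$\|w-w_0\|^2\le2\|w_0\|^2-2w_q\cdot w_0+2\Delta\le2\Delta.$$

*Part (b).* By (5),
$$\sum_kq_k\max\{f_k,0\}\le\sum_k(q_k-p_k)(f_k+f_k^*)=(w_q-w)\cdot w-\lambda\|v\|^2\le\Delta.$$
So the examples with $f_k\ge\varepsilon_0$ carry $\delta$-mass at most $\nu l\Delta/\varepsilon_0\le1$. By (13), those with $0\le f_k<\varepsilon_0$ carry $\delta$-mass at most $W$. The remaining mass lies on anomalies. Their number is therefore between $\nu l-W-1$ and $\nu l$.

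OC-SVM has at least $\nu l$ support vectors, and at most $W$ of them lie on its boundary. Its number of anomalies is therefore in the same range.

Suppose that $\rho\le\rho_0$. Since $|h-h_0|<\varepsilon_0$, every anomaly of OC-SVM+ satisfies $h_0(x_k)<\rho_0+\varepsilon_0$. By (13), all but $W$ of them are anomalies of OC-SVM. Comparing the sizes of the two sets, we find that their symmetric difference has at most $3W+1$ elements. The case $\rho>\rho_0$ is symmetric.

*Part (c).* The pair $(x_k,x_k^*)$ has density $O(\eta^{-d})$ on a fixed product of boxes. Thus (A1) holds, and both $M$ and $\lambda$ are polynomial in $l$. Theorem 1 gives $N=O(\psi(l)^d)$. Apply Proposition 2 to the points $x_k$, with $q=q^0$ and $t=l^{2B}$. It gives the lower bound for every expansion within $l^{-B}$ of $w_0$. By (a), this includes $w$. ∎

**Proof of Proposition 3.** Fix points $y_1,\dots,y_l\in[-1,1]^d$ for which the conclusion of Proposition 2 holds in dimension $d$ with $\nu_0=\nu$. Such points exist, since a uniform sample has this property with positive probability.

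Let $q^0$, $w_0$ and $h_0$ be the OC-SVM solution for these points. Then $e^{-2d}\le h_0(y_k)\le1$. With independent $\xi_k$ uniform on $[-1,1]^d$, put
$$x_k=y_k+\frac2l\xi_k,\qquad x_k^*=\sqrt{-2\log h_0(y_k)}.$$
Assumption (A1) holds with $X=[-2,2]^d$, $X^*=[0,2\sqrt d]$ and $M=l^d$. By construction, $h_0(y_k)=\phi^*(0)\cdot\phi^*(x_k^*)$.

Comparing an exact solution with $(q^0,q^0)$ gives
$$\|w\|\le\|w_0\|+O(1/l),\qquad\|v\|\le(\nu l)^{-1/2}.$$
By Lemma 2 and by (1) for the points $y_k$,
$$\begin{aligned}w\cdot w_0&\ge\sum_kp_kh_0(y_k)-O(1/l)\\&=\sum_kq_kh_0(y_k)+\phi^*(0)\cdot v-O(1/l)\\&\ge\|w_0\|^2-O(l^{-1/2}).\end{aligned}$$
Hence $\|w-w_0\|^2=O(l^{-1/2})$. The choice of the points $y_k$ now gives $N=\Omega(\psi(l)^d)$. ∎

## References

[1] B. Schölkopf, J. C. Platt, J. Shawe-Taylor, A. J. Smola, and R. C. Williamson, "Estimating the support of a high-dimensional distribution," *Neural Computation*, vol. 13, 2001.

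[2] A. Lange, D. Smolyakov, and E. Burnaev, "Sequential minimal optimization algorithm for one-class support vector machines with privileged information," *IEEE Access*, vol. 11, pp. 128106–128124, 2023.

[3] V. Vapnik and A. Vashist, "A new learning paradigm: Learning using privileged information," *Neural Networks*, vol. 22, 2009.

[4] E. Burnaev and D. Smolyakov, "One-class SVM with privileged information and its application to malware detection," arXiv:1609.08039, 2016.

[5] I. Steinwart, "Sparseness of support vector machines," *Journal of Machine Learning Research*, vol. 4, 2003.

[6] C. J. C. Burges, "Simplified support vector decision rules," in *Proc. ICML*, 1996.

[7] A. Cotter, S. Shalev-Shwartz, and N. Srebro, "Learning optimally sparse support vector machines," in *Proc. ICML*, 2013.

[8] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244, 2020.

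[9] Y. Han, Y. Shen, and Y. Wu, "Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions," arXiv:2610.40566, 2026.

[10] H. Jiang, "Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures," arXiv:2610.01088, 2026.

[11] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913, 2024.

[12] A. H. Stroud, *Approximate Calculation of Multiple Integrals*. Prentice-Hall, 1971.

[13] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *Journal of the American Mathematical Society*, vol. 12, 1999.

[14] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Mathematics of the USSR-Izvestiya*, vol. 7, 1973.

[15] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," in *Proc. STOC*, 2004.

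[16] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," technical report, University of California, Santa Cruz, 1986.

[17] V. Tchakaloff, "Formules de cubatures mécaniques à coefficients non négatifs," *Bulletin des Sciences Mathématiques*, vol. 81, 1957.
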